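# Discontinuities of the Replica-Symmetric Boundary for Relaxed Minimum Vertex Cover in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-temperature phase boundary of the minimum vertex cover problem on Erdős–Rényi graphs of mean degree $c$ is studied rigorously when an edge may be left uncovered at a penalty $\gamma\le1$. For $\gamma=1/m$ with integer $m$, Dote and Hukushima found an explicit replica-symmetric (RS) solution that is stable up to a mean degree $c_m$. We prove that it gives the true ground-state energy if and only if $c\le c_m$. Our main result is that, for every $m\ge2$, this threshold does not extend to nearby larger penalties. For each $c$ in an interval just below $c_m$, every sufficiently small increase of $\gamma$ breaks replica symmetry, in the sense that no distribution of RS fields gives the true energy. The phase boundary is therefore discontinuous at $\gamma=1/2,1/3,\dots$. The jumps are caused by a bound state of the stability operator; the proof does not determine their size. We also show that, for every $\gamma\le1$, an exact RS solution has an uncovered backbone of density at least $1/e$, and that this constant is attained.

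## I. INTRODUCTION

A constrained optimization problem is usually handed to an annealer or an Ising machine by turning its constraints into penalties. The penalty coefficient then becomes a parameter of a disordered spin system, and it is natural to ask how the glassy phase of that system depends on it.

Minimum vertex cover (MVC) on Erdős–Rényi (ER) graphs is a standard setting for this question. With hard constraints, the replica-symmetric (RS) solution of Weigt and Hartmann [1] is stable up to mean degree $c=e$, and leaf removal proves that it is exact in this range [2,3]. Dote and Hukushima [4] extended the RS analysis to a finite penalty $\gamma$. They solved the zero-temperature equation in closed form at $\gamma=1/m$, obtained its stability threshold $c_m$, and computed the threshold numerically at other rational penalties. They concluded that relaxation moves the onset of replica symmetry breaking (RSB) to larger $c$.

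The purpose of this paper is to determine how far these thresholds can be extended. We prove that the solution at $\gamma=1/m$ is exact up to $c_m$ and no further. We then prove that, for every $m\ge2$, an arbitrarily small increase of $\gamma$ lowers the RS/RSB boundary by an amount bounded away from zero. Thus no continuous curve through the points $(1/m,c_m)$ is the phase boundary. The proof covers all RS solutions, discrete or not. We also give a limit on the RS phase that holds for all $\gamma\le1$.

Several earlier ideas are used. Exactness is proved by correlation decay, as in Ref. [5], for a scalar recursion that also governs $b$-matchings [6]. To pass from instability to RSB, we perturb the interpolation bound of Refs. [7,8]. This follows Toninelli's argument for the Sherrington–Kirkpatrick model [9], with a perturbation modeled on bug proliferation [10]. The last step uses the principle that a recurrent walk binds to an arbitrarily weak attractive potential [11]. The new work is to show that the self-consistent fields near $\gamma=1/m$ generate both such a walk and such a potential.

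The closest phenomena known to us occur in other models. Entropic effects shift the zero-temperature threshold of diluted $\pm J$ spin glasses [12]. The spectrum of the Kohmoto model is discontinuous at rational frequencies because of localized defects [13]. We know of no earlier proof of a discontinuous RS/RSB boundary for vertex cover.

Section II defines the model and states the results. Section III treats $\gamma=1/m$. Section IV gives a stability condition that every exact RS solution must satisfy, and Sec. V shows that it fails just above $\gamma=1/m$. Section VI concludes. Three technical derivations are given in the appendices.

## II. MODEL AND MAIN RESULTS

### A. MVC with a penalty

Let $G$ be the ER graph with $N$ vertices and edge probability $c/N$, and let $0<\gamma\le1$. A state is specified by its set $S$ of uncovered vertices. Its energy is $N-|S|+\gamma V(S)$, where $V(S)$ counts the edges inside $S$. With $t=1/\gamma$, the ground-state energy is $N-\gamma W(G)$, where

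$$
W(G)=\max_S\{t|S|-V(S)\}. \tag{1}
$$

Write $x_+=\max(x,0)$ and $[x]=\min(x_+,1)$. Let $H_i$ be the maximum in Eq. (1) over $S\ni i$ minus the maximum over $S\not\ni i$. When an edge $ij$ is added, one either pays for it or excludes one of its endpoints from $S$. Hence

$$
W(G+ij)-W(G)=-\min([H_i],[H_j]). \tag{2}
$$

This matrix of increments is bounded and negative semidefinite, and $W$ is additive over components. By Theorem 1 of Ref. [14], a graph parameter with these properties has a limit per vertex on ER graphs. We write

$$
w=\lim_{N\to\infty}\mathbb E\,W(G)/N,\qquad \varepsilon(c,\gamma)=1-\gamma w .
$$

### B. RS solution

For a probability law $\mu$ on $[0,1]$, let $u,u',u_1,u_2,\dots$ be independent samples of $\mu$, called messages. Let $l$ be an independent Poisson variable of mean $c$. The cavity field and the zero-temperature Bethe functional are

$$
H=t-\sum_{j=1}^{l}u_j,\qquad 
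\mathcal P(\mu)=\mathbb E H_++\frac c2\,\mathbb E\min(u,u'). \tag{3}
$$

The self-consistent equation is

$$
[H]\overset{d}{=}u. \tag{4}
$$

This is the zero-temperature equation of Ref. [4], whose effective field is $h=\gamma H$. The RS density of the uncovered backbone is $\mathbb P(H>0)$.

Every $\mu$ satisfies $w\le\mathcal P(\mu)$ (Appendix A). We call $\mu$ *exact* if equality holds, and say that replica symmetry is *broken* if no $\mu$ is exact. Since $\mathcal P$ is continuous on a compact set, this means

$$
\varepsilon(c,\gamma)>\varepsilon_{\rm RS}(c,\gamma):=1-\gamma\min_\mu\mathcal P(\mu).
$$

The RS/RSB boundary is

$$
c_*(\gamma)=\inf\{c>0:\ \varepsilon(c,\gamma)>\varepsilon_{\rm RS}(c,\gamma)\}.
$$

For an integer $t=m$, the solution of Ref. [4] is the Bernoulli law $\mu_m$ of mean $R/c$. With $n$ Poisson of mean $R$, the parameter $R$ and the stability parameter $a$ are defined by

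$$
R=c\,\mathbb P(n\le m-1),\qquad a=c\,\mathbb P(n=m-1). \tag{5}
$$

Their ratio is

$$
\frac Ra=\sum_{j=0}^{m-1}\frac{(m-1)!}{(m-1-j)!\,R^{j}}. \tag{6}
$$

Thus $R$ and $a$ increase continuously from $0$ to $\infty$ with $c$. The threshold $c_m$ of Ref. [4] is the point where $a=1$. For example, $c_1=e$, $c_2\approx3.117$, and $c_3\approx3.757$.

### C. Main results

**Theorem 1.**

(a) *Let $m\ge1$ be an integer and $\gamma=1/m$. Then $\mu_m$ is exact if and only if $c\le c_m$.*

(b) *For every integer $m\ge2$ there is $\Delta_m>0$ with the following property. For each $c\in(c_m-\Delta_m,c_m)$ there is $\gamma_0>1/m$ such that*

$$
\varepsilon(c,\gamma)>\varepsilon_{\rm RS}(c,\gamma)\qquad\text{for all }\gamma\in(1/m,\gamma_0).
$$

*Consequently, for every $m\ge2$,*

$$
\limsup_{\gamma\downarrow1/m}c_*(\gamma)\le c_m-\Delta_m<c_m\le c_*(1/m).
$$

**Theorem 2.** *Let $0<\gamma\le1$ and suppose that $\mu$ is exact. Then $\mathbb P(H>0)\ge1/e$, and the expected fraction of covered vertices in a ground state is at most $1-1/e+o(1)$. The first bound is attained by $\mu_1$ at $\gamma=1$, $c=e$.*

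## III. GROUND-STATE PROPERTIES AT $\gamma=1/m$

This section proves that $\mu_m$ is exact when $t=m$ and $c\le c_m$.

### A. Uniqueness of the solution

The map $\mu\mapsto\operatorname{Law}([H])$ reverses stochastic order. It sends the Bernoulli law of mean $x/c$ to that of mean $\Psi(x)/c$, where $\Psi(x)=c\,\mathbb P(\mathrm{Poisson}(x)\le m-1)$. The even and odd iterates of $\Psi$ started at $0$ converge to fixed points $x_-$ and $x_+=\Psi(x_-)$ of $F=\Psi\circ\Psi$, with $0<x_-\le R\le x_+$.

We use Singer's minimum principle [15]. The Schwarzian derivative of $\Psi$ is

$$
-\frac{m-1}{x^2}-\frac12\Big(\frac{m-1}{x}-1\Big)^2<0,
$$

so that of $F$ is also negative. Hence $F'>0$ has no local minimum on $(0,\infty)$. If $x_-<R$, the mean value theorem gives a point on each side of $R$ where $F'=1$. Since $F'(R)=a^2\le1$, there would be a local minimum between them. Therefore $x_-=x_+=R$.

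The iterates of any law lie between those of the point masses at $0$ and $1$. It follows that $\mu_m$ is the only solution of Eq. (4).

### B. Ground-state energy

Suppose that the ball of radius $k$ around $i$ is a tree. If the states at distance $k$ are fixed, the conditional value of $[H_i]$ is computed by the recursion $u=[m-\sum_j u_j]$, with boundary messages in $\{0,1\}$. The unconditioned value lies between the smallest and largest conditional values. By monotonicity, these come from the two constant boundary conditions.

As $N\to\infty$, the two bounds become Bernoulli variables of means $\Psi^k(0)/c$ and $\Psi^k(c)/c$, and the neighborhoods of two given vertices become independent. Both means tend to $R/c$ as $k\to\infty$. Equation (2) then gives

$$
\lim_{N\to\infty}\frac{d}{dc}\frac{\mathbb EW(G)}N=-\frac{R^2}{2c^2}.
$$

On the other hand, $\mathcal P(\mu_m)=\mathbb E(m-n)_++R^2/(2c)$ is stationary in $R$ by Eq. (5), so it has the same derivative in $c$. Both quantities equal $m$ at $c=0$. Bounded convergence yields $w=\mathcal P(\mu_m)$ for $c\le c_m$.

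## IV. STABILITY ANALYSIS OF EXACT SOLUTIONS

### A. A necessary condition

Functions on an interval are extended by zero, and $*$ denotes convolution. The following condition is derived in Appendix A.

**Proposition 3.** *Let $t\ge1$. If $\mu$ is exact, then it solves Eq. (4), and every real $g\in L^2(0,1)$ satisfies*

$$
c\,\mathbb E\,(g*g)(H)\le\|g\|_2^2. \tag{7}
$$

For $\mu=\mu_m$ and $g=1$ on $(0,1)$, Eq. (7) reads $a\le1$. This completes the proof of Theorem 1(a).

### B. Bound on the uncovered backbone

We now prove Theorem 2. Let $\Sigma_\sigma$ be a sum of $\mathrm{Poisson}(\sigma c)$ independent messages. Esary, Marshall, and Proschan [16] proved that, for any compound Poisson process with nonnegative jumps, $\mathbb P(\Sigma_\sigma\le z)^{1/\sigma}$ is nonincreasing in $\sigma$. By taking limits in $z$, the same holds for $\mathbb P(\Sigma_\sigma<z)^{1/\sigma}$.

For $0<x<1$, put $f(x)=c\,\mathbb P(u>x)$. By Eq. (4), $f(x)=c\,\mathbb P(\Sigma_1<t-x)>0$. For almost every $x$,

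$$
c\,\mathbb Ef(H-x)=-c\,\partial_\sigma\mathbb P(\Sigma_\sigma<t-x)\big|_{\sigma=1}
\ge f(x)\ln\frac c{f(x)}\ge f(x)\ln\frac1{\mathbb P(H>0)}.
$$

Multiplying by $f$, integrating, and applying Eq. (7) gives $\mathbb P(H>0)\ge1/e$. At $\gamma=1$ and $c=e$ we have $R=1$, so equality holds.

Next, let $S$ be a ground state and $0<t'<t$. Then $(t-t')|S|\ge W_t(G)-W_{t'}(G)$. Exactness at $t$ and the bound $w\le\mathcal P$ at $t'$ give

$$
\liminf_{N\to\infty}\frac{\mathbb E|S|}N\ge\frac{\mathcal P_t(\mu)-\mathcal P_{t'}(\mu)}{t-t'} .
$$

The right-hand side tends to $\mathbb P(H>0)$ as $t'\uparrow t$. This proves Theorem 2.

It also shows that $c_*(\gamma)$ is finite. Each vertex of $S$ has at most $t$ neighbors in $S$, so $S$ contains an independent set of size at least $|S|/(t+1)$, whereas the independence ratio tends to zero as $c\to\infty$.

## V. STABILITY ANALYSIS NEAR $\gamma=1/m$

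Fix $m\ge2$. With $R$ and $a$ as in Eq. (5), put

$$
\theta=\frac aR,\qquad\lambda=\frac{aR}m,\qquad s=\frac{m-1}R .
$$

Then $c\,\mathbb P(n=m)=\lambda$ and $c\,\mathbb P(n=m-2)=as$. Equation (6) gives $\theta\le1/(1+s)<1$.

### A. Correction fields

At $t=m-\delta$, the messages $0$ and $1$ acquire corrections of order $\delta$. These resemble the correction fields of Ref. [4], with $\delta$ in place of the temperature. A message near $1$ takes the form $1-\delta D$, and a vertex receiving $n$ such messages has the field

$$
H=m-n+\delta(B_n-Y),\qquad B_k=D_1+\dots+D_k. \tag{8}
$$

Here $\delta Y$ collects the shift of $t$ and the messages near $0$. The variables $Y,D_1,D_2,\dots$ are independent and nonnegative, and each $D_j$ is distributed as $D$. Define

$$
Z=(Y-B_{m-1})_+,\qquad\tilde Z=(B_m-Y)_+,\qquad X_k=B_{m-k}-Y\quad(k=0,1,2).
$$

The self-consistent equations for the corrections are

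$$
\operatorname{Law}(D)=(1-\theta)\operatorname{Law}(0)+\theta\operatorname{Law}(Z),
\qquad Y\overset d=1+\sum_{j=1}^{\mathrm{Poisson}(\lambda)}\tilde Z_j, \tag{9}
$$

where the $\tilde Z_j$ are independent copies of $\tilde Z$. The stability condition becomes

$$
\lambda\,\mathbb E(\psi*\psi)(X_0)+2a\,\mathbb E\!\int\!\psi(x)\psi(x-X_1)\,dx+as\,\mathbb E(\psi*\psi)(-X_2)\le2\|\psi\|_2^2 \tag{10}
$$

for all real $\psi\in L^2(0,\infty)$. Appendix B proves this description in the following form.

**Lemma 4.** *Fix $c<c_m$. If an exact law exists at $t=m-\delta$ for a sequence $\delta\downarrow0$, then Eq. (9) has a solution with finite means that satisfies Eq. (10).*

We need estimates that remain uniform as $a\uparrow1$. Write $\overline A(x)=\mathbb P(A>x)$, $x>0$, for the tail of a nonnegative variable $A$. With $Z'$ an independent copy of $Z$, set

$$
M_k=\mathbb E\min(Y,B_k),\qquad J=\mathbb E\min(Z,Z')=\int_0^\infty\overline Z(x)^2\,dx .
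$$

**Lemma 5.** *There is $C=C(m)$ such that, for $1/2\le a<1$, every solution of Eq. (9) with finite means satisfies $M_m\le C$, $J\le C$, and*

$$
\mathbb E(1-\cos\xi X_k)\le C\xi\ln(1/\xi)\qquad(0<\xi\le\tfrac12,\ k=0,1,2). \tag{11}
$$

The proof is in Appendix C. Both that proof and the argument below use two facts about nonnegative variables $A,A'$ with $\mathbb E\min(A,A')<\infty$.

**(T1)** The function $\overline A-\overline{(A-A')_+}$ is nonnegative and has integral $\mathbb E\min(A,A')$.

**(T2)** The function $\overline{A+A'}-\overline A-\overline{A'}$ has $L^1$ norm at most $2\,\mathbb E\min(A,A')$ and has integral zero.

Both are immediate for constants and follow in general by Fubini's theorem. Neither requires $A$ or $A'$ to have a finite mean.

### B. Reduction to the critical point

Suppose that Theorem 1(b) is false. Then Lemma 4 applies along a sequence $c\uparrow c_m$, on which $a\uparrow1$. Since $x\overline Z(x)^2\le J\le C$, the laws of $Z$ and $D$ are tight. So are those of $\tilde Z\le B_m$, and hence those of $Y$.

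Pass to a weak limit. It satisfies Eqs. (9)–(11) with $a=1$, because the functions averaged in Eqs. (10) and (11) are bounded and continuous. By Fatou's lemma, $M_m$ and $J$ remain finite, although $\mathbb EY$ and $\mathbb ED$ need not. We show that such a limit cannot exist. For the rest of this section $a=1$, so $\theta=1/R$ and $\lambda=R/m$.

Let $\psi$ be the restriction to $(0,\infty)$ of an even function $\phi\in L^2(\mathbb R)$, and put $Q(X)=\|\phi-\phi(\cdot-X)\|_2^2$. The identity $2pq=p^2+q^2-(p-q)^2$ gives, for every real $X$,

$$
\begin{aligned}
(\psi*\psi)(X)&\ge\int_0^{X_+}\psi^2-\tfrac12Q(X),\\
2\int\psi(x)\psi(x-X)\,dx&\ge2\|\psi\|_2^2-\int_0^{|X|}\psi^2-Q(X).
\end{aligned}
$$

Substitution into Eq. (10) yields

$$
\int_0^\infty v\,\phi^2\le\frac\lambda2\,\mathbb EQ(X_0)+\mathbb EQ(X_1)+\frac s2\,\mathbb EQ(X_2), \tag{12}
$$

where

$$
v=\lambda\,\overline{(B_m-Y)_+}-\overline{(B_{m-1}-Y)_+}-\overline Z+s\,\overline{(Y-B_{m-2})_+}. \tag{13}
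$$

The right-hand side of Eq. (12) is a kinetic energy, and $v$ is a potential that is attractive where it is positive. Stability thus requires the absence of a bound state.

### C. Sign of the potential

We show that $v$ is integrable and that $\int v>0$. Since $\mathbb E\min(B_{k-1},D_k)\le(k-1)J$, fact (T2) shows that $\overline{B_k}-k\overline Z/R$ is integrable with integral zero. Together with (T1), this gives the absolutely convergent integrals

$$
\begin{aligned}
\int\Big(\overline{(B_k-Y)_+}-\frac kR\,\overline Z\Big)&=-M_k\qquad(k\le m),\\
\int\Big(\overline{(Y-B_{m-2})_+}-\overline Z\Big)&=M_{m-1}-M_{m-2}.
\end{aligned}
$$

After these substitutions in Eq. (13), the coefficient of $\overline Z$ is $\lambda m/R-s-1+s=0$. Therefore $v\in L^1$, and with $d_k=M_k-M_{k-1}$,

$$
\int v=M_{m-1}-\lambda M_m+s\,d_{m-1}=(1-\lambda)M_{m-1}-\lambda d_m+s\,d_{m-1}. \tag{14}
$$

For $1\le k\le m$ we have $d_k=\mathbb E\min\big(D_m,(Y-B_{k-1})_+\big)$. Hence $d_k$ is nonincreasing, and $M_{m-1}\ge(m-1)d_{m-1}$.

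Moreover, $d_{m-1}>d_m$. By Eq. (9), the events $Y=1$ and $D=0$ have positive probability, and therefore so does $D=1$. On the event

$$
Y=D_{m-1}=D_m=1,\qquad B_{m-2}=0,
$$

the integrands of $d_{m-1}$ and $d_m$ equal $1$ and $0$, respectively.

Finally,

$$
R<m\qquad\text{and}\qquad R\le m-1+s. \tag{15}
$$

Both are clear if $R\le m-1$. Otherwise $s<1$, and Eq. (6) expresses $R$ as $1+s$ plus $m-2$ terms that are each at most $1$. This proves Eq. (15), and in particular $\lambda<1$.

Inserting these inequalities into Eq. (14), we obtain

$$
\int v>\{(1-\lambda)(m-1)-\lambda+s\}\,d_{m-1}=(m-1+s-R)\,d_{m-1}\ge0. \tag{16}
$$

### D. Existence of a bound state

For integers $j\ge2$, take

$$
\phi_j(x)=\frac1{\ln j}\int_{e^{-j^2}}^{e^{-j}}\frac{\cos\xi x}{\xi\ln(1/\xi)}\,d\xi .
$$

This function is even and square integrable. The weight $1/(\xi\ln(1/\xi))$ has integral $\ln j$ over the stated range, so $|\phi_j|\le1$ and $\phi_j\to1$ pointwise. Plancherel's theorem and Eq. (11) give, for $\phi=\phi_j$,

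$$
\mathbb EQ(X_k)=\frac{2\pi}{(\ln j)^2}\int_{e^{-j^2}}^{e^{-j}}\frac{\mathbb E(1-\cos\xi X_k)}{\xi^2\ln^2(1/\xi)}\,d\xi\le\frac{2\pi C}{\ln j}.
$$

The right-hand side of Eq. (12) thus tends to zero. By dominated convergence, the left-hand side tends to $\int v$, which is positive by Eq. (16). This contradiction proves Theorem 1(b).

## VI. CONCLUSION

The RS solution of Ref. [4] at $\gamma=1/m$ is exact precisely up to $c_m$, but for $m\ge2$ the phase boundary drops discontinuously when the penalty is increased. Relaxation also cannot lower the uncovered backbone of an exact RS solution below $1/e$, its value at the hard-constraint threshold.

The mechanism depends on violated constraints. For $m=1$, the expression in Eq. (14) reduces to $-M_1$, which is negative. This agrees with the known exactness up to $c=e$ for all $\gamma>1$. For $m\ge2$, an undetermined vertex can have other uncovered neighbors, and their corrections reverse the sign. Both $\varepsilon$ and $\varepsilon_{\rm RS}$ are continuous in $\gamma$, so the energy difference in Theorem 1(b) vanishes as $\gamma\downarrow1/m$. The effect may therefore be hard to see in simulations.

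Several questions remain open. The compactness argument gives no numerical value for $\Delta_m$. We have not excluded that another RS solution is exact above $c_m$ at $\gamma=1/m$, which would only enlarge the jump. Nor have we treated the approach from $\gamma<1/m$. The analogy with Ref. [13] suggests a jump at every rational $\gamma<1$, but this is a conjecture.

## APPENDIX A: DERIVATION OF THE STABILITY CONDITION

### 1. Interpolation bound

We give a zero-temperature proof of the one-step bound of Refs. [7,8]. Let $\eta$ be a random law on $[0,1]$ with mean $\mu$. Draw each message from its own independent copy of $\eta$, and let $\mathbb E'$ average over the messages given these copies and $l$. For all $t,y>0$ we claim that

$$
w\le\frac1y\,\mathbb E\ln\mathbb E'e^{yH_+}-\frac c{2y}\,\mathbb E\ln\mathbb E'e^{-y\min(u,u')}. \tag{A1}
$$

Let $(z_\alpha)$ be a Poisson process of intensity $ye^{-yz}dz$. For bounded i.i.d. marks $A_\alpha$, the mapping theorem gives

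$$
\mathbb E\max_\alpha(z_\alpha+A_\alpha)=\mathbb E\max_\alpha z_\alpha+y^{-1}\ln\mathbb Ee^{yA_1}. \tag{A2}
$$

Consider two kinds of random functions $\chi$ of $(\alpha,S)$. A *site* is $\mathbf 1\{i\in S\}$ with $i$ uniform. A *field* is $u^\alpha$, where the $u^\alpha$ are i.i.d. samples from one fresh copy of $\eta$. For $0\le\tau\le1$ put

$$
F_\tau(\alpha,S)=z_\alpha+t|S|-\sum\min(\chi,\chi').
$$

The sum contains Poisson numbers of independent site–site, site–field, and field–field pairs, with means $\tau cN/2$, $(1-\tau)cN$, and $\tau cN/2$.

Adding one pair lowers $\max F_\tau$ by $\min(\ell(\chi),\ell(\chi'))$, where $\ell(\chi)=\max F_\tau-\max(F_\tau-\chi)\in[0,1]$. Therefore

$$
\frac d{d\tau}\mathbb E\max F_\tau=-\frac{cN}2\,\mathbb E\int_0^1\big\{\mathbb P_{\rm site}(\ell>x)-\mathbb P_{\rm field}(\ell>x)\big\}^2dx\le0,
$$

where the inner probabilities are conditional on $F_\tau$. At $\tau=1$, the site–site pairs form a multigraph that can be coupled to differ from $G$ in $O(1)$ edges on average. Evaluating both endpoints with Eq. (A2) proves Eq. (A1).

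Taking $\eta$ to be a random point mass gives $w\le\mathcal P(\mu)$. If $\mu$ is exact, expanding Eq. (A1) to first order in $y$ shows that every $\eta$ with mean $\mu$ satisfies

$$
\mathbb E\operatorname{Var}'(H_+)\ge\frac c2\,\mathbb E\operatorname{Var}'\big(\min(u,u')\big). \tag{A3}
$$

### 2. First and second variations

Suppose that the law of the terms in a $\mathrm{Poisson}(c)$ sum changes by $\epsilon\dot\pi$, where $\dot\pi$ has total mass zero. The $k$th derivative in $\epsilon$ of the expectation of a bounded function is obtained by adding $k$ terms and integrating each against $c\dot\pi$.

Let $\mu$ be exact, so that it minimizes $\mathcal P$, and let $\nu=\operatorname{Law}([H])$. For $0\le x\le1$ we have $(H-x)_+=H_+-\min([H],x)$. The derivative of $\mathcal P$ at $\mu$ in the direction $\nu-\mu$ is therefore

$$
-c\int_0^1\big\{\nu((z,1])-\mu((z,1])\big\}^2dz .
$$

It cannot be negative, so $\nu=\mu$. This is Eq. (4).

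Call a finite measure $\omega$ on pairs $0\le x\le x'\le1$ *admissible* if both marginals are absolutely continuous with respect to $\mu$. Identify a pair with the interval $I=(x,x')$, and put

$$
K_\omega(z,z')=\int\mathbf 1_I(z)\mathbf 1_I(z')\,\omega(dI).
$$

On $L^2((0,1)^2)$, define

$$
\mathcal TK(z,z')=c\,\mathbb EK(H-z,H-z').
$$

This operator is bounded, self-adjoint, and positivity preserving. We claim that

$$
\langle K_\omega,\mathcal TK_\omega\rangle\le\|K_\omega\|_2^2\qquad\text{for every admissible }\omega. \tag{A4}
$$

By truncation and monotone convergence, we may assume that both marginals have bounded densities. For small $\epsilon>0$, let $\eta$ be uniform on the two endpoints of $I$ with probability $\epsilon\,\omega(dI)$. Otherwise let it be a point mass, distributed so that the mean of $\eta$ remains $\mu$. Two conditionally independent samples of $\eta$ then have the joint law

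$$
\operatorname{Law}(u,u)-\frac\epsilon4\int(\delta_x-\delta_{x'})^{\otimes2}\,\omega(dI).
$$

Label the two samples by superscripts and set

$$
\Gamma(\epsilon)=\mathbb E\big\{H^{(1)}_+H^{(2)}_+\big\}-\frac c2\,\mathbb E\big\{\min(u^{(1)},u'^{(1)})\min(u^{(2)},u'^{(2)})\big\}.
$$

Equation (A3) says that $\Gamma(\epsilon)\le\Gamma(0)$.

The differences of $(H-x)_+$ and $\min(u,x)$ across $I$ have absolute values $|I\cap(0,[H])|$ and $|I\cap(0,u)|$. These have the same law by Eq. (4), so $\Gamma'(0)=0$. The mixed differences of $(H-x_1-x_2)_+$ and $\min(x_1,x_2)$ across $I\times I'$ are $|I\cap(H-I')|$ and $|I\cap I'|$. Thus

$$
\begin{aligned}
0\ge\Gamma''(0)&=\frac c{16}\iint\Big\{c\,\mathbb E|I\cap(H-I')|^2-|I\cap I'|^2\Big\}\,\omega(dI)\,\omega(dI')\\
&=\frac c{16}\,\langle K_\omega,(\mathcal T-1)K_\omega\rangle ,
\end{aligned}
$$

which proves Eq. (A4).

### 3. Extension to all test functions

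We have $\mathcal TK_\omega=K_{\omega'}$, where $\omega'$ is the image of $c\operatorname{Law}(H)\otimes\omega$ under

$$
(H,x,x')\mapsto([H-x'],[H-x]).
$$

The law of $H-u$ is absolutely continuous with respect to that of $H$, since it only adds one term to a Poisson sum. By Eq. (4), $\omega'$ is admissible. Also, $t\ge1$ and Eq. (4) imply that $\mu$ has atoms at $1$ and at $0$. Hence the constant kernel $\mathbf 1$ comes from an admissible measure.

Put $b_k=\langle\mathbf 1,\mathcal T^k\mathbf 1\rangle\ge0$. Applying Eq. (A4) to $\mathcal T^k(1+\mathcal T)\mathbf 1$ gives

$$
b_{2k+2}+b_{2k+3}\le b_{2k}+b_{2k+1}.
$$

Thus $\|\mathcal T^k\mathbf 1\|_2^2=b_{2k}$ is bounded in $k$. For any bounded $K$ we have $|\mathcal T^kK|\le\|K\|_\infty\mathcal T^k\mathbf 1$, so the spectral measure of $K$ is supported in $[-1,1]$. Consequently $\langle K,\mathcal TK\rangle\le\|K\|_2^2$.

Take $K(z,z')=g(z)\mathbf 1\{|z-z'|<r\}$, with $g$ continuous and compactly supported in $(0,1)$ and $r$ small. Dividing by $2r$ gives Eq. (7) for this $g$. Density extends it to $L^2(0,1)$, which proves Proposition 3.

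## APPENDIX B: DERIVATION OF THE EQUATIONS FOR THE CORRECTION FIELDS

We prove Lemma 4. Let $\mu^\delta$ be exact at $t=m-\delta$. By Proposition 3, it satisfies Eqs. (4) and (7). Every weak limit point solves Eq. (4) at $t=m$, so $\mu^\delta\to\mu_m$ by Sec. III A.

### 1. Size of the corrections

Couple $u\sim\mu^\delta$ and $u^0\sim\mu_m$ by their quantiles, and put

$$
p=c\,\mathbb E(u-u^0)_+,\qquad q=c\,\mathbb E(u^0-u)_+ .
$$

Both tend to zero, and no other coupling makes either smaller. Using independent copies of this pair in Eq. (3) gives

$$
H=m-n-\delta-\Sigma^++\Sigma^-,
$$

where $n=\sum u_j^0$, $\Sigma^+=\sum(u_j-u_j^0)_+$, and $\Sigma^-=\sum(u_j^0-u_j)_+$.

The sum $\Sigma^+$ involves only terms with $u_j^0=0$. It is therefore independent of $n$, and its mean is $p$. Also, $\mathbb E(\Sigma^-\mid n)=nq/R$. The pair $([H],[m-n])$ is another coupling of $\mu^\delta$ and $\mu_m$, and

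$$
\begin{aligned}
([m-n]-[H])_+&\le\mathbf 1\{n=m-1\}(\delta+\Sigma^+)+(\delta+\Sigma^+-1)_+,\\
([H]-[m-n])_+&\le\mathbf 1\{n=m\}\,\Sigma^-+(\Sigma^--1)_+ .
\end{aligned}
$$

For $x_j\in[0,1]$ we have $(\sum x_j-1)_+\le\sum_{i<j}x_ix_j$. Indeed, $\sum_{i<j}x_ix_j-\sum x_j+1$ is affine in each variable and nonnegative at the corners of the cube. Taking expectations gives

$$
q\le a(\delta+p)+c(\delta+p)^2,\qquad p\le aq+cq^2 .
$$

Since $a<1$ and $p,q\to0$, we conclude that $p+q=O(\delta)$.

### 2. Passage to the limit

Let $D^\delta$ be $(1-u)/\delta$ conditioned on $u^0=1$, and let $A^\delta$ be $u/\delta$ conditioned on $u^0=0$. Their means are bounded. Along a subsequence they converge in law to variables $D$ and $A$ with finite means. Equation (8) holds exactly with $D^\delta$ and with $Y^\delta$ equal to $1$ plus a sum of $\mathrm{Poisson}(c-R)$ copies of $A^\delta$. The latter converges to the variable $Y$ built in the same way from $A$.

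Define $Z^\delta$, $\tilde Z^\delta$, and $X_k^\delta$ from $D^\delta$ and $Y^\delta$ as in Sec. V A. Outside an event of vanishing probability,

$$
[H]=\begin{cases}
1&(n\le m-2),\\
1-\delta Z^\delta&(n=m-1),\\
\delta\tilde Z^\delta&(n=m),\\
0&(n\ge m+1).
\end{cases}
$$

Let $F$ be continuous with compact support in $[0,\infty)$. Testing Eq. (4) with $F((1-u)/\delta)$ and with $F(u/\delta)$ gives, in the limit,

$$
\begin{aligned}
R\,\mathbb EF(D)&=(R-a)F(0)+a\,\mathbb EF(Z),\\
(c-R)\,\mathbb EF(A)&=(c-R-\lambda)F(0)+\lambda\,\mathbb EF(\tilde Z).
\end{aligned}
$$

These identities and Poisson thinning give Eq. (9).

Finally, let $\psi$ be continuous with compact support in $(0,\infty)$, and use

$$
g(x)=\psi(x/\delta)+\psi((1-x)/\delta)
$$

in Eq. (7). For small $\delta$ we have $\|g\|_2^2=2\delta\|\psi\|_2^2$, and this number also bounds $|g*g|$. Outside an event of vanishing probability, $(g*g)(H)/\delta$ equals

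$$
(\psi*\psi)(X_0^\delta),\qquad2\int\psi(x)\psi(x-X_1^\delta)\,dx,\qquad(\psi*\psi)(-X_2^\delta)
$$

for $n=m$, $m-1$, and $m-2$, respectively, and it vanishes for all other $n$. Dividing Eq. (7) by $\delta$ and taking the limit gives Eq. (10). Density extends it to all $\psi\in L^2(0,\infty)$.

## APPENDIX C: DERIVATION OF THE UNIFORM ESTIMATES

We prove Lemma 5. Constants depend only on $m$. For $1/2\le a<1$, the parameters $R,\lambda,s,\theta$, and $1-\theta$ are bounded and bounded away from zero.

### 1. First moments and tails

Equation (9) and the definitions give

$$
\mathbb EZ=\mathbb EY-M_{m-1},\qquad\mathbb EY=1+\lambda\,\mathbb E\tilde Z,\qquad\mathbb E\tilde Z=m\theta\,\mathbb EZ-M_m .
$$

Since $\lambda m\theta=a^2$, these combine into the sum rule

$$
(1-a^2)\,\mathbb EZ+\lambda M_m+M_{m-1}=1. \tag{C1}
$$

Hence $M_m\le C$ and $(1-a)\mathbb EZ\le1$. Also $\theta J=M_m-M_{m-1}$, so $J\le C$.

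Write $F\simeq F'$ when $\|F-F'\|_{L^1(0,\infty)}\le C$. The bound on $(1-a)\mathbb EZ$ means that $a\overline Z\simeq\overline Z$. Together with (T1) and (T2), this gives

$$
\overline Y\simeq\overline Z,\qquad\overline{B_{m-1}}\simeq s\overline Z,\qquad\lambda\overline{\tilde Z}\simeq\lambda\overline{B_m}\simeq\overline Z. \tag{C2}
$$

### 2. Cancellation at second order

Fix $0<\xi\le1$ and set

$$
\varphi(x)=1-\cos\xi x,\qquad U=\mathbb Ee^{i\xi Z}-1=i\xi\int_0^\infty e^{i\xi x}\,\overline Z(x)\,dx .
$$

Let $\Lambda(L)=\int_0^L\overline Z$, and abbreviate $\Lambda=\Lambda(1/\xi)$. Then

$$
\Lambda\ge\mathbb P(Z\ge1)\ge(1-\theta)^{m-1},\qquad|U|\le2\xi\Lambda,\qquad\xi\Lambda^2\le J,
$$

the last by the Cauchy–Schwarz inequality. We also have $|U|\le\xi\,\mathbb EZ$. It follows that each of

$$
\xi^2,\qquad\xi|U|,\qquad|U|^3,\qquad(1-a)|U|^2
$$

is $O(\xi^2\Lambda)$. We write $\doteq$ for equality up to such an error.

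For independent nonnegative $A,A'$ with finite means, two integrations give

$$
\mathbb E\varphi((A-A')_+)=\mathbb E\varphi(A)-\mathcal B(\overline A,\overline{A'}),
$$

where

$$
\mathcal B(F,F')=\xi^2\iint_{x>x'>0}\cos\big(\xi(x-x')\big)F(x)F'(x')\,dx\,dx'.
$$

By symmetry, $\mathcal B(\overline Z,\overline Z)=|U|^2/2$.

The tail $\overline Z$ is nonincreasing. Splitting at $1/\xi$ and using the second mean value theorem shows that, for every interval $I\subset(0,\infty)$ and every phase $\vartheta$,

$$
\Big|\int_I\cos(\xi x+\vartheta)\,\overline Z(x)\,dx\Big|\le\Lambda+\frac2\xi\,\overline Z(1/\xi)\le3\Lambda .
$$

Thus $\mathcal B(F,\overline Z)$ and $\mathcal B(\overline Z,F)$ are at most $3\xi^2\Lambda\|F\|_1$ in absolute value. Also $|\mathcal B(F,F')|\le\xi^2\|F\|_1\|F'\|_1$. The relations (C2) may therefore be substituted into $\mathcal B$, which gives

$$
\begin{aligned}
\mathbb E\varphi(Z)&\doteq\mathbb E\varphi(Y)-\tfrac s2|U|^2,\\
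\lambda\,\mathbb E\varphi(\tilde Z)&\doteq\lambda\,\mathbb E\varphi(B_m)-\tfrac12|U|^2 .
\end{aligned} \tag{C3}
$$

Next, $\mathbb Ee^{i\xi B_m}=(1+\theta U)^m$ and $\mathbb Ee^{i\xi Y}=e^\zeta$, where

$$
\zeta=i\xi+\lambda\big(\mathbb Ee^{i\xi\tilde Z}-1\big)=U+O(\xi)
$$

by Eq. (C2). We expand both characteristic functions to second order and keep the linear terms exactly. Since $\lambda\binom m2\theta^2=a^3s/2$, this gives

$$
\begin{aligned}
\mathbb E\varphi(Y)&\doteq\lambda\,\mathbb E\varphi(\tilde Z)-\tfrac12\operatorname{Re}(U^2),\\
\lambda\,\mathbb E\varphi(B_m)&\doteq a^2\,\mathbb E\varphi(Z)-\tfrac s2\operatorname{Re}(U^2).
\end{aligned} \tag{C4}
$$

Add the four relations in Eqs. (C3) and (C4). Using $|U|^2+\operatorname{Re}(U^2)=2\{\mathbb E\varphi(Z)\}^2$, we obtain

$$
(1-a^2)\,\mathbb E\varphi(Z)+(1+s)\{\mathbb E\varphi(Z)\}^2\doteq0 .
$$

Both terms are nonnegative, so

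$$
\mathbb E(1-\cos\xi Z)\le C\xi\sqrt{\Lambda(1/\xi)}. \tag{C5}
$$

### 3. Derivation of Eq. (11)

The right-hand side of Eq. (C5) is nondecreasing in $\xi$, because $\Lambda(L)/L$ is nonincreasing in $L$. For $L\ge2$, the truncation inequality for characteristic functions gives

$$
\overline Z(L)\le L\int_0^{2/L}\mathbb E(1-\cos\xi Z)\,d\xi\le\frac{C\sqrt{\Lambda(L)}}L .
$$

Since $\Lambda'=\overline Z$ almost everywhere and $\Lambda(2)\le2$, integration yields $\sqrt{\Lambda(L)}\le C\ln L$. Equation (C5) then gives $\mathbb E\varphi(Z)\le C\xi\ln(1/\xi)$ for $\xi\le1/2$.

The same bound holds for $D$ by Eq. (9). It holds for $Y$ by Eq. (C3), since $|U|^2$ and $\xi^2\Lambda$ are both $O(\xi)$. Finally, $\sqrt\varphi$ is even and subadditive, so

$$
\mathbb E\varphi(X_k)\le C\{\mathbb E\varphi(D)+\mathbb E\varphi(Y)\}.
$$

This proves Eq. (11) and completes the proof of Lemma 5.
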